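# Bailouts in Plain Sight: The Optimal Transparent Bailout with Frequent Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study bailouts of a lemons market in which firms sell assets of persistent quality repeatedly, and buyers see which firms have neither sold nor dealt with the government. The government may commit to any voluntary dynamic mechanism. I assume that quality has a log-concave density, that offers to firms with a clean record are public, that some sound firms never trade, and that buyers never bid below the lowest quality they have not ruled out. As trading becomes frequent, no firm can be paid less than its assets are worth, and this yields a characterization of the attainable outcomes. A single standing purchase offer, priced by one explicit equation, is asymptotically optimal in every one of its equilibria. It improves on laissez-faire at any cost of public funds, but is strictly worse than the best secret bailout.

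---

Rescues are hard to hide. The Federal Reserve must now publish the names of its borrowers, and regulatory filings show which firms have been shedding assets. A firm that has taken no help and sold nothing can expect the market to notice. What can a bailout accomplish in such a market, and how should it be designed?

In the static theory of Tirole (2012) and Philippon and Skreta (2012), the government loses nothing by having to work alongside a private market. Che, Choe and Rhee (2024, henceforth CCR) add a second period, in which buyers know who was bailed out. Recipients are then stigmatized, but firms that refuse help gain a reputation and trade later. In CCR's delayed stimulation equilibrium the two effects cancel, and a public offer generates as much trade as a secret one. The same offer can also have worse equilibria.

In that model private sales are hidden, and a firm has one chance to refuse help. I let firms return to the market indefinitely, and let buyers see whether a firm is still *clean*, meaning that it has made no sale and has had no dealings with the government. I also remove the restrictions on policy. The government may act at every date and use menus, lotteries, fees, long-term contracts and selective disclosure about participants. Under the assumptions in the abstract, which Section I makes precise, this problem has a complete solution as the discount factor $\beta$ tends to one.

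The first result identifies what transparency rules out. A lemons market normally works by underpaying its better sellers, who accept because they need funds. Under transparency such a seller can stay clean until all worse firms have traded and then sell at full value. No policy can make this wait unattractive without reducing the seller's trade. In the limit, therefore, **no firm is underpaid**. Together with incentive compatibility and the worst firm's option to sell, this condition is also sufficient for an outcome to be attainable.

The second result concerns a **standing offer** to buy any unit at a price $y$. All its equilibria converge to one outcome. Firms with quality below $y$ sell to the government. A firm with quality $\theta>y$ sells a discounted fraction $e^{-(\theta-y)/S}$ of its assets at their true value, where $S$ is the return on the project that a sale finances.

The third and main result is that a standing offer is asymptotically optimal among all transparent policies. If $F$ is the distribution of quality and $\lambda$ is the deadweight cost of public funds, the optimal price solves

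$$\int_{y}^{1}e^{-(\theta-y)/S}\,dF(\theta)=\lambda F(y).$$

The worst equilibrium of this offer is within $(1+\lambda)S(1-\beta)$ of the best equilibrium of any transparent policy. Multiplicity thus ceases to matter. Secrecy, however, now matters a great deal. The optimum is strictly below the secret one, and when public funds are costly enough it is below what an opaque market delivers with no bailout.

Section I sets out the model and Section II the benchmarks. Section III describes what transparent policies can achieve, and Section IV finds the best one. Section V reviews earlier work and Section VI concludes. Proofs are in the Appendix.

## I. Model

There is a unit mass of firms. Each privately knows its quality $\theta\in[0,1]$, which is drawn from $F$ and never changes. The density $f$ is continuous on $[0,1]$, positive on $(0,1)$ and log-concave. Write $m(a,b)=\mathbb E[\theta\mid a\le\theta\le b]$, with $m(a,a)=a$.

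At each date $t=0,1,\dots$ a firm has one unit of an asset worth $\theta$, which it either sells on that date or keeps for good. A sale finances a project with net return $S>0$, so selling at price $p$ yields the rent $p+S-\theta$. Date $t$ has weight $(1-\beta)\beta^t$, where $\beta\in(0,1)$. I set CCR's minimum funding requirement to zero. Private buyers are competitive and live for one date. I assume $S<1-\mathbb E[\theta]$, so that the static market cutoff $\theta_0$, defined by $\theta_0-S=m(0,\theta_0)$, is below one.

The government commits to a *policy*, which is any dynamic mechanism for dealing with firms. It may ask for reports, pay subsidies, charge fees, ration, contract for future units and restrict a participant's private sales. Participation is voluntary: a firm that stays out pays nothing, receives nothing and may sell freely.

A firm is *clean* if it has sold no unit and has had no dealings with the government, applications included. I make three assumptions about information.

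First, the policy is *transparent*. Buyers see whether a firm is clean and, if it is not, when it ceased to be. Moreover, the government's offers and the market bid to a clean firm depend only on public information. This consists of the date and the outcomes of any public lotteries, which take countably many values and are independent of $\theta$. I call it a *clean history*. Everything else about participants may be published or concealed. Confidential eligibility lotteries and privately randomized bids to clean firms are excluded.

Second, there is an additional mass, positive but arbitrarily small, of *sound* firms. They have quality one, need no funds and stay clean forever. Their only role is to put every clean history on the equilibrium path.

Third, buyers do not revive qualities they have ruled out, and they bid at least the lowest quality they consider possible.

A firm's plan of action determines its expected discounted sales $Q\in[0,1]$ and net receipts $T$, and gives type $\theta$ the rent $T+(S-\theta)Q$. An *equilibrium* is any profile of plans and bids with the following properties.

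**(E1)** Each type uses only plans that maximize its rent.

**(E2)** Private buyers as a group break even.

**(E3)** Suppose that at some clean history the clean firms with $\theta<z$ have zero mass, where $z\in[0,1]$. Then a firm at that history is bid at least $z$ on that date and all later ones, as long as it stays out of government programs.

Condition (E3) is what the second and third assumptions deliver. Statements about *every* equilibrium use only (E1)–(E3).

The equilibria I construct satisfy more. They are perfect Bayesian equilibria of the game in which buyers see all government dealings and the dates of private sales. The supports of beliefs never expand. As in CCR, no buyer can break even with a deviating bid that a positive mass of firms strictly prefer to accept. I call these *Bertrand equilibria*.

## II. Preliminary Analysis

### A. Rents and Welfare

Let $U(\theta)$, $Q(\theta)$ and $T(\theta)$ be the equilibrium rent, sales and receipts of type $\theta$. As a maximum of affine functions, $U$ is convex with slopes in $[-1,0]$, and $Q=-U'$ almost everywhere. Also $U\ge0$. By (E2), the government's deficit is

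$$D=\int_0^1(T-\theta Q)\,dF=\int_0^1(U-SQ)\,dF. \tag{1}$$

Following CCR, a deficit has deadweight cost $\lambda>0$ per dollar and a surplus brings no extra benefit. Welfare is therefore $S\int Q\,dF-\lambda\max\{D,0\}$. It is at most

$$J(U)=S\int_0^1 Q\,dF-\lambda\int_0^1(U-SQ)\,dF=\int_0^1 wQ\,d\theta-\lambda U(1), \tag{2}$$

with equality when $D\ge0$. Here $w=(1+\lambda)Sf-\lambda F$. Define

$$W(z)=\int_0^z w\,d\theta=SF(z)-\lambda F(z)\,[\,z-S-m(0,z)\,],\qquad H(z)=\int_z^1e^{-(\theta-z)/S}\,dF(\theta).$$

**Lemma 1.**

**(i)** *$F/f$ is strictly increasing on $(0,1)$, and $b-m(a,b)$ is strictly increasing in $b$.*

**(ii)** *On $(0,1)$, $H/f$ is strictly decreasing and $f/F+f/H>1/S$. The ratio $H/F$ decreases strictly from $\infty$ to $0$.*

*Proof.* See Appendix A.1.

### B. Secret Bailout

Let $\theta^*=\sup\{\theta\in(0,1):w(\theta)\ge0\}$, $\theta^s=\max\{\theta_0,\theta^*\}$ and $V^{\rm sec}=W(\theta^s)$. The next lemma restates the familiar static optimum (Tirole 2012) for repeated sales.

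**Lemma 2.** *Under any information structure, no outcome satisfying (E1) and (E2) has welfare above $V^{\rm sec}$. If sales to the government are hidden, a standing offer at price $\theta^s-S$ attains $V^{\rm sec}$.*

*Proof.* See Appendix A.2.

With no bailout and no sales observed, the static market repeats itself and yields $SF(\theta_0)$. I call this the *opaque market*.

**Remark 1** (Hidden private sales). The value $V^{\rm sec}$ is also attained when, as in CCR, government purchases are public and private sales are hidden. Choose $x$ with $m(x,\theta^s)=\theta^s-S$. At every date, let types below $x$ sell to the government and types in $[x,\theta^s]$ sell privately, all at price $\theta^s-S$. A firm's record then has no effect on the best price it can get, and by Lemma 1(i) higher bids lose money. The cost found below therefore requires both kinds of sale to be visible.

## III. Government Bailouts under Transparency

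### A. Attainable Outcomes

**Theorem 1** (No underpayment).

**(i)** *In every equilibrium of every transparent policy, $U(0)\ge S$ and*

$$U(\theta)\ge\beta S\,Q(\theta)\quad\text{for almost every }\theta. \tag{3}$$

*Inequality (3) is equivalent to $T(\theta)\ge[\theta-(1-\beta)S]\,Q(\theta)$.*

**(ii)** *Conversely, let $U$ be continuous and convex with slopes in $[-1,0]$, and suppose that $U(0)\ge S$ and $U\ge -SU'$ almost everywhere. For every $\beta$, some transparent policy has a Bertrand equilibrium whose rent function is within $(3+S)(1-\beta)$ of $U$ at every type.*

*Proof.* See Appendix A.3.

The two parts identify exactly the limits of equilibrium rent functions as $\beta\to1$. Neither uses log-concavity.

The reason for (3) is easiest to see without lotteries. Fix $\theta$ and let $t$ be the first date with $\beta^t<Q(\theta)$. A firm that is still clean at $t$ can sell at most $\beta^t$. Every type below $\theta$ sells at least $Q(\theta)$, so none of them is still clean. By waiting until $t$, type $\theta$ can therefore sell all its remaining units at a price of at least $\theta$. This earns $\beta^tS\ge\beta SQ(\theta)$.

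The argument uses nothing about the design of the government's programs. Getting weak firms to trade reveals that the remaining clean firms are not weak.

A secret bailout violates the condition. Its marginal seller trades at every date, is underpaid by $S$ and earns no rent. Those underpayments cover part of the losses on worse assets, and transparency removes this source of finance.

### B. Standing Offers

Under a *standing offer* at $y\in[0,1)$, the government publicly buys any unit, from any firm and at any date, at price $y$. Define

$$Q_y(\theta)=e^{-(\theta-y)^+/S},\qquad U_y(\theta)=SQ_y(\theta)+(y-\theta)^+,\qquad D_y=\int_0^y(y-\theta)\,dF.$$

**Theorem 2** (Standing offers).

**(i)** *If $1-\beta<Se^{-1/(\beta S)}$, every standing offer has a Bertrand equilibrium.*

**(ii)** *Fix $y$ and take any sequence of equilibria with $\beta\to1$. Then $U\to U_y$ uniformly, $Q\to Q_y$ on $(0,1)$, and $D\to D_y$. The same holds for laissez-faire in a transparent market, with $y=0$.*

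*Proof.* See Appendix A.4.

Three features of the limit deserve comment. First, laissez-faire yields the separating outcome $e^{-\theta/S}$, with no pooling of good and bad assets. Second, a bailout multiplies the sales of every type above $y$ by $e^{y/S}$, although the government spends nothing on those types. This is CCR's delayed stimulation: refusing a better offer is a stronger signal, so less waiting is needed. Third, the limit is the same for all equilibria, so the government need not overpay to avoid a bad one.

## IV. The Cost of Transparency and the Optimal Bailout Policy

By Lemma 1(ii), there is a unique $y^*\in(0,1)$ with

$$H(y^*)=\lambda F(y^*). \tag{4}$$

Let $V^{\rm tr}=W(y^*)$.

**Theorem 3** (Optimal transparent bailout).

**(i)** *For every $\beta$, every equilibrium of every transparent policy has welfare at most $V^{\rm tr}+\lambda S(1-\beta)$.*

**(ii)** *For every $\beta$, every equilibrium of the standing offer at $y^*$ has welfare at least $V^{\rm tr}-S(1-\beta)$.*

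**(iii)** *If a sequence of transparent policies and equilibria has $\beta\to1$ and welfare converging to $V^{\rm tr}$, then $U\to U_{y^*}$ uniformly.*

**(iv)** *For every $\lambda>0$,*

$$SH(0)<V^{\rm tr}<V^{\rm sec},$$

*where $SH(0)$ is the limit of laissez-faire welfare in a transparent market. Moreover, $V^{\rm tr}$ is below the welfare $SF(\theta_0)$ of the opaque market if and only if $\lambda>H(\theta_0)/F(\theta_0)$.*

*Proof.* See Appendix A.5.

Equation (4) is the first-order condition among standing offers. Raising the price by $dy$ pays more to all recipients, at a deadweight cost of $\lambda F(y)\,dy$. It also raises every other firm's sales by the fraction $dy/S$, which is worth $H(y)\,dy$.

The theorem says that in the limit no other instrument adds anything. The proof rests on an identity that holds for every rent function:

$$V^{\rm tr}-J(U)=\int_0^{y^*}(1-Q)\,w\,d\theta+\int_{y^*}^1(U-SQ)\,\kappa\,d\theta,\qquad \kappa=(1+\lambda)f-\frac HS. \tag{5}$$

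Both weights are positive on their ranges. A policy can therefore lose welfare in two ways: by leaving low types' assets unsold, or by overpaying high types. It could gain only by underpaying high types, which Theorem 1 rules out in the limit.

Part (iv) shows that transparency strengthens the case for intervening while lowering what intervention achieves. Under secrecy the government runs no deficit once $\lambda$ is large. Under transparency it always runs one, because the deadweight cost of a low offer is of second order relative to the waiting it saves.

### A. Exit

CCR emphasize that governments want to leave the market. Under an explicit condition, the optimum can be reached by a temporary program to which firms are admitted only at the outset.

**Theorem 4** (Temporary program). *Suppose that $\sigma\in(0,1)$ satisfies*

$$(1-\sigma)\,[\,y^*-m(0,y^*)\,]<S\sigma\ln(1/\sigma). \tag{6}$$

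*Let $n$ be the smallest integer with $1-\beta^n\ge\sigma$. Consider a public program that buys at a fixed price $P$ on dates $0,\dots,n-1$, and only from firms that accept at date $0$. For $\beta$ close to one and a suitable $P$, it has a Bertrand equilibrium with welfare at least $V^{\rm tr}-S(1-\beta)$. As $\beta\to1$,*

$$P\to y^*+\frac{1-\sigma}{\sigma}\,[\,y^*-m(0,y^*)\,].$$

*Proof.* See Appendix A.6.

The ratio $\sigma\ln(1/\sigma)/(1-\sigma)$ is below one and tends to one as $\sigma\to1$. Hence some $\sigma$ satisfies (6) exactly when $y^*<\theta_0$.

After the exit, recipients sell at the stigmatized price of about $m(0,y^*)$. The premium $P-y^*$ compensates them in advance. Condition (6) keeps better firms from collecting the premium and then withdrawing, which is the behavior behind CCR's short-lived stimulation. Unlike Theorem 3(ii), this result concerns one equilibrium rather than all of them.

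### B. Uniform Distribution Example

Take CCR's example, with $F$ uniform and $S=1/4$, and let $\lambda=1/2$. Equation (4) becomes $1-e^{-4(1-y)}=2y$, so $y^*\approx0.446$. The limit outcomes are as follows.

| Regime | Offer price | Trade | Deficit | Welfare |
|---|---|---|---|---|
| Transparent market, no bailout | none | 0.245 | 0 | 0.061 |
| Best transparent bailout | 0.446 | 0.668 | 0.099 | 0.117 |
| Opaque market, no bailout | none | 0.500 | 0 | 0.125 |
| Best secret bailout | 0.500 | 0.750 | 0.094 | 0.141 |

The best transparent bailout nearly doubles welfare in a transparent market. It nevertheless spends more than the secret bailout and finances fewer projects.

## V. Related Literature

The asset market and the welfare criterion are those of CCR, who build on Tirole (2012). CCR's Corollary 1 equates total trade under delayed stimulation with total trade under secrecy. They refer to a working-paper version for observable private sales. Theorem 3(iv) shows that transparency cannot match secrecy once such sales are observed and trading is frequent. Ennis (2019) studies stigma in the framework of Philippon and Skreta (2012). Gorton and Ordoñez (2020) make a different case for secrecy, based on lenders' incentives to acquire information.

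The closest work on policy is Fuchs and Skrzypacz (2015), where a seller chooses when to sell a single asset. Under a regularity condition, their optimal policy subsidizes initial trade and then taxes the market shut. My government cannot tax or restrict outsiders, and Theorem 1 gives the constraint that this creates.

Guerrieri and Shimer (2014) show in a competitive search model that buying the worst assets raises the liquidity of the rest. The effect of a standing offer on $Q$ is of the same kind, and I do not claim it as new. Chiu and Koeppl (2016) and Moreno and Wooders (2016) study interventions in search markets with two qualities. My contribution is to characterize what all voluntary transparent mechanisms can attain, and to show that one offer is asymptotically optimal among them in every equilibrium.

Several ingredients are borrowed. The schedule $e^{-\theta/S}$ is the least-cost separating outcome of Riley (1979), familiar in finance from DeMarzo and Duffie (1999). That frequent public offers lead to this outcome is an insight of Nöldeke and van Damme (1990). The price floor in (E3) follows Janssen and Roy (2002) and Fuchs and Skrzypacz (2015), and the equilibrium in Theorem 2(i) adapts Janssen and Roy's sequence of pools to repeated sales. Restrictions on the supports of beliefs are discussed by Madrigal, Tan and Werlang (1987).

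Kaya and Roy (2024) study how observable trades affect a repeated lemons market with two types and no government. Swinkels (1999) and Hörner and Vieille (2009) show that private offers can change outcomes sharply, so my exclusion of privately randomized bids is a substantive assumption.

## VI. Conclusion

When a clean record is visible and trading is frequent, good firms cannot be made to subsidize bad ones. With log-concave quality, the best response is simple: post the price given by (4) and let better firms establish their quality by declining it. In the limit this policy has no bad equilibria, and no transparent mechanism improves on it.

The conclusion relies on records being exact, on the presence of sound firms, and on the belief restriction behind (E3). I have not determined the optimal policy when records are noisy, when quality drifts, or when the government must exit sooner than (6) allows.

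## References

Bagnoli, M., and T. Bergstrom (2005). "Log-Concave Probability and Its Applications." *Economic Theory* 26.

Che, Y.-K., C. Choe, and K. Rhee (2024). "Bailout Stigma." *Journal of Finance* 79. arXiv:2006.05640.

Chiu, J., and T. Koeppl (2016). "Trading Dynamics with Adverse Selection and Search: Market Freeze, Intervention and Recovery." *Review of Economic Studies* 83.

DeMarzo, P., and D. Duffie (1999). "A Liquidity-Based Model of Security Design." *Econometrica* 67.

Ennis, H. (2019). "Interventions in Markets with Adverse Selection: Implications for Discount Window Stigma." *Journal of Money, Credit and Banking* 51.

Fuchs, W., and A. Skrzypacz (2015). "Government Interventions in a Dynamic Market with Adverse Selection." *Journal of Economic Theory* 158.

Gorton, G., and G. Ordoñez (2020). "Fighting Crises with Secrecy." *American Economic Journal: Macroeconomics* 12.

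Guerrieri, V., and R. Shimer (2014). "Dynamic Adverse Selection: A Theory of Illiquidity, Fire Sales, and Flight to Quality." *American Economic Review* 104.

Hörner, J., and N. Vieille (2009). "Public vs. Private Offers in the Market for Lemons." *Econometrica* 77.

Janssen, M., and S. Roy (2002). "Dynamic Trading in a Durable Good Market with Asymmetric Information." *International Economic Review* 43.

Kaya, A., and S. Roy (2024). "Repeated Trading: Transparency and Market Structure." *American Economic Review* 114.

Madrigal, V., T. Tan, and S. Werlang (1987). "Support Restrictions and Sequential Equilibria." *Journal of Economic Theory* 43.

Moreno, D., and J. Wooders (2016). "Dynamic Markets for Lemons: Performance, Liquidity, and Policy Intervention." *Theoretical Economics* 11.

Nöldeke, G., and E. van Damme (1990). "Signalling in a Dynamic Labour Market." *Review of Economic Studies* 57.

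Philippon, T., and V. Skreta (2012). "Optimal Interventions in Markets with Adverse Selection." *American Economic Review* 102.

Riley, J. (1979). "Informational Equilibrium." *Econometrica* 47.

Swinkels, J. (1999). "Education Signalling with Preemptive Offers." *Review of Economic Studies* 66.

Tirole, J. (2012). "Overcoming Adverse Selection: How Public Intervention Can Restore Market Functioning." *American Economic Review* 102.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Write

$$\frac{F(z)}{f(z)}=\int_0^z\frac{f(z-s)}{f(z)}\,ds,\qquad \frac{H(z)}{f(z)}=\int_0^{1-z}e^{-s/S}\,\frac{f(z+s)}{f(z)}\,ds.$$

By log-concavity, the first integrand is nondecreasing in $z$ and the second is nonincreasing. The first range expands with $z$ and the second contracts, so both ratios are strictly monotone.

The function $G=F-F(a)$ is log-concave on $(a,1]$, being the integral of a log-concave density (Bagnoli and Bergstrom 2005). Since $b-m(a,b)=\int_a^bG\,d\theta/G(b)$, the same argument shows that this is strictly increasing in $b$.

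Let $c$ be a supergradient of $\ln f$ at $z$, so that $f(z+s)\le f(z)e^{cs}$. The first integral gives $f/F>c$, which is trivial if $c\le0$. Likewise the second gives $f/H>1/S-c$. Adding them gives $f/F+f/H>1/S$.

Since $H'=H/S-f$, we get $(\ln(H/F))'=1/S-f/H-f/F<0$. The limits follow from $F(0)=H(1)=0$ and $H(0)>0$. ∎

### A.2 Proof of Lemma 2

Let subscripts indicate the cost of funds used in $J$, $w$ and $W$. For any $\lambda'\in(0,\lambda]$, welfare is at most $J_{\lambda'}(U)$. By Lemma 1(i), $w_{\lambda'}$ changes sign at most once, from positive to negative. So (2) gives $J_{\lambda'}(U)\le\max_zW_{\lambda'}(z)$.

If $\theta^*\ge\theta_0$, take $\lambda'=\lambda$. Otherwise $w_\lambda(\theta_0)<0<w_0(\theta_0)$, so $w_{\hat\lambda}(\theta_0)=0$ for some $\hat\lambda\in(0,\lambda)$. Then

$$J_{\hat\lambda}(U)\le W_{\hat\lambda}(\theta_0)=SF(\theta_0)=V^{\rm sec}. \tag{A1}$$

For attainment, let types below $\theta^s$ sell secretly to the government at every date. Let buyers keep their prior after every record and bid $\theta_0-S$, which no firm takes. A bid $p>\theta^s-S$ would attract all types below $p+S$ and lose money, by Lemma 1(i). The deficit is nonnegative because $\theta^s\ge\theta_0$, so welfare is $W(\theta^s)$. ∎

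### A.3 Proof of Theorem 1

**Proof of Part (i).** Condition (E3) with $z=0$ at date $0$ gives $U(0)\ge S$.

There are countably many clean histories of positive probability. For such a history $h$ at date $t$, let $\mu_h$ be the measure of types that are clean at the start of that date, given $h$. It is atomless, and equals $F$ at date $0$. Let $U_h(\theta)$ be the supremum of the rents that a clean type $\theta$ can earn from $h$ onward, in date-$0$ units. This function is convex with slopes in $[-\beta^t,0]$, and $U=\mathbb E\,U_{h_0}$.

All immediate successors $h'$ of $h$ carry the same measure $\mu_{h'}\le\mu_h$, because they differ only in a new lottery that is independent of type. Staying clean at $h$ is worth $C_h=\mathbb E[U_{h'}\mid h]$. Hence $U_h\ge C_h$, with equality $\mu_{h'}$-almost everywhere by (E1).

Outside a countable set of types, all these convex functions are differentiable. At an interior point of differentiability where $U_h$ and $C_h$ touch, their derivatives agree. Thus

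$$U_h'=\mathbb E[U'_{h'}\mid h]\qquad\mu_{h'}\text{-almost everywhere}. \tag{A2}$$

Fix $\theta\in(0,1)$ outside the countable set. Call $h$ *live* if $\mu_h([0,\theta))>0$. For live $h$, let $x_h$ be the essential supremum of $\mu_h$ restricted to $[0,\theta)$, and put $q_h=-U_h'(x_h-)\in[0,\beta^t]$.

Suppose the successors of $h$ are live. They share a value $x=x_{h'}\le x_h$. Take limits in (A2) along types increasing to $x$, and use the convexity of $U_h$:

$$\mathbb E[q_{h'}\mid h]=-U_h'(x-)\ge q_h .$$

Let $\tau\le\infty$ be the last live date. It is a stopping time, since $h$ determines whether its successors are live. So $q_{h_{t\wedge\tau}}$ is a submartingale. At date $0$ we have $x_{h_0}=\theta$, and hence $\mathbb E\,q_{h_0}=Q(\theta)$. Therefore $Q(\theta)\le\mathbb E\,\beta^{t\wedge\tau}$ for all $t$, which gives $Q(\theta)\le\mathbb E\,\beta^\tau$.

Type $\theta$ can stay clean through date $\tau$. By (E3) it can then sell every remaining unit at a price of at least $\theta$. Thus $U(\theta)\ge S\,\mathbb E\,\beta^{\tau+1}\ge\beta SQ(\theta)$. ∎

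**Proof of Part (ii).** Choose $n$ with $\beta^n\le1-\beta$, and let $\varepsilon=(3+S)(1-\beta)$. For $t\le n$, let $x_t$ minimize $U(x)+\beta^tx$ on $[0,1]$. Put

$$L_t(\theta)=U(x_t)+\beta^t(x_t-\theta)\le U(\theta).$$

If $x_t>0$, then $-U'(x_t-)\ge\beta^t$, so $U(x_t)\ge S\beta^t$. If $x_t=0$, the same bound follows from $U(0)\ge S$. Hence

$$\beta^t(x_t+S-\theta)\le L_t(\theta)\le U(\theta). \tag{A3}$$

At each date $t\le n$, the government offers clean firms a public contract for all their remaining units, priced so that type $\theta$ earns $L_t(\theta)+\varepsilon$. It offers nothing else. Let $\tilde U=\max_{t\le n}L_t+\varepsilon$.

If $-q\in[-1,0]$ is a subgradient of $U$ at $\theta$, then $L_t(\theta)\ge U(\theta)-|\beta^t-q|$. Some $t\le n$ has $|\beta^t-q|\le1-\beta$. Therefore

$$U+(2+S)(1-\beta)\le\tilde U\le U+\varepsilon. \tag{A4}$$

Let each type stay clean until it signs its best contract. Let $z_t$ be the lowest point of the support of the clean firms at date $t$, sound firms included. For $t\le n$, the line $L_t$ is highest at $x_t$. Types above $x_t$ thus strictly prefer it to all earlier contracts, so $z_t\le x_t$.

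Buyers bid $z_t$ to clean firms at date $t$. A clean firm that sells privately at $t$ is believed to be of type $z_t$ and is bid $z_t$ forever. This satisfies (E3), and higher bids to such a firm lose money.

A clean firm that accepts a private bid $p\le1$ at date $t$ earns at most

$$\beta^t\big[(1-\beta)(1+S)+\beta(z_t+S-\theta)^+\big]\le(1-\beta)(1+S)+U(\theta).$$

For $t\le n$ this follows from (A3) and $U\ge0$. For $t>n$ it follows from $\beta^t\le1-\beta$. By (A4) the right side is below $\tilde U(\theta)$. So the prescribed plans are optimal, and no firm on the path accepts a bid $p\le1$. Bids above one lose money. Letting firms best respond off the path completes a Bertrand equilibrium with rent function $\tilde U$. ∎

### A.4 Proof of Theorem 2

**Proof of Part (i).** The proof has four steps.

*Step 1: Prices and cutoffs.* For $p=(p_0,p_1,\dots)\in[0,1]^{\mathbb N}$, define

$$\ell_t(\theta)=\beta^t(p_t+S-\theta),\qquad A_t=\max_{s<t}\ell_s,\qquad B_t=\sup_{s\ge t}\ell_s,\qquad U=B_0.$$

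For $t\ge1$, the function $B_t-A_t$ increases in $\theta$ at rate at least $\beta^{t-1}(1-\beta)$. Let $z_t$ be its unique real zero, truncated to $[0,1]$, and set $z_0=0$.

Each $z_t$ is continuous in $p$ in the product topology. Also $z_t\le z_{t+1}$, because $B_t-A_t$ is nonincreasing in $t$. On $(z_t,z_{t+1})$ the line $\ell_t$ is strictly the highest.

Put $b_t=m(z_t,z_{t+1})$. The map $p\mapsto(\max\{y,b_t\})_{t\ge0}$ is continuous and sends the compact convex set $[0,1]^{\mathbb N}$ into itself. By the Schauder–Tychonoff theorem it has a fixed point. Fix one, so that $p_t=\max\{y,b_t\}\ge z_t$.

*Step 2: Every type earns a positive rent.* First, $z_t\to1$. If instead $z_t\to z<1$, take $\theta$ slightly above $z$. Then $U(\theta)=B_t(\theta)$ for all $t$, so $U(\theta)=0$. But $\ell_t(\theta)\ge\beta^t(z_t+S-\theta)>0$ for large $t$, a contradiction.

For $\theta\in(z_s,z_{s+1})$ we have $-U'(\theta)=\beta^s$ and $U(\theta)\ge\ell_{s+1}(\theta)\ge\beta^{s+1}S$. Thus $U'\ge-U/(\beta S)$ almost everywhere. Since $U(z_t)\ge\beta^tS$,

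$$U(\theta)\ge\beta^tSe^{-1/(\beta S)}>\beta^t(1-\beta)\qquad\text{for }\theta\in[z_t,1]. \tag{A5}$$

*Step 3: Strategies and beliefs.* A clean firm is bid $b_t$ at date $t$. A firm whose first sale, to anyone, occurred at date $t$ is thereafter believed to be drawn from $F$ on $[z_t,z_{t+1}]$, whatever else it does, and is bid $b_t$. If the interval is a single point, the belief is concentrated there.

The best price available to such a firm is $p_t$. Starting to sell at date $t$ is therefore worth $\ell_t(\theta)$ when this is positive, and is worth at most zero otherwise. So types in $(z_t,z_{t+1})$ optimally start at $t$. By (A5) they then sell at every date. They sell to the market if $b_t\ge y$ and to the government otherwise. Buyers break even, beliefs obey Bayes' rule on the path, supports never expand, and (E3) holds.

*Step 4: No buyer gains by deviating.* Consider a firm that is clean at $t$ or first sold at $t$. A bid $r\le p_t$ strictly attracts no such firm, and a bid above one loses money. So let $p_t<r\le1$.

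If the firm first sold at $t$, its whole pool accepts. The buyer loses because $r>b_t$.

If the firm is clean and $z_t=1$, no positive mass of firms accepts. If it is clean and $z_t<1$, its type lies in $[z_t,1]$ and its equilibrium continuation value is $U(\theta)$. Its gain from accepting is

$$\Gamma(\theta)=\beta^t\big[(1-\beta)(r+S-\theta)+\beta(p_t+S-\theta)^+\big]-U(\theta).$$

For $\theta\ge p_t+S$, this is negative by (A5). For $\theta\le p_t+S$,

$$\Gamma(\theta)=\ell_t(\theta)-U(\theta)+\beta^t(1-\beta)(r-p_t).$$

On $[z_t,1]$, the difference $\ell_t-U$ is nonpositive and nonincreasing. Beyond $z_{t+1}$ it falls at rate at least $\beta^t(1-\beta)$. So the accepting types form an interval $[z_t,x]$ with $x\le z_{t+1}+r-p_t$.

If $x\le z_{t+1}$, their mean is at most $b_t<r$. Otherwise Lemma 1(i) gives $m(z_t,x)<b_t+x-z_{t+1}\le r$. In both cases the bid loses money. ∎

**Proof of Part (ii).** A firm can sell everything to the government, so $U\ge y+S-\theta$. The government buys a discounted quantity of at most one from each firm, so $D\le D_y$. Under laissez-faire both statements hold with $y=0$, by (E3).

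Let $g=U-SQ$. Using (1), (3) and $Q\le1$,

$$g\ge\max\{y-\theta,\,-S(1-\beta)\}\quad\text{almost everywhere},\qquad\int_0^1 g\,dF\le\int_0^1(y-\theta)^+dF.$$

The functions $U$ are nonnegative and $1$-Lipschitz, and $\int U\,dF\le S+1$. Every subsequence therefore has a further subsequence that converges uniformly to a convex limit $U^*$. By convexity, $Q\to-(U^*)'$ wherever $U^*$ is differentiable.

Passing to the limit in the display forces $U^*+S(U^*)'=(y-\theta)^+$ almost everywhere. Hence $U^*=U_y+Ce^{-\theta/S}$ for a constant $C$. The bound $U^*(0)\ge y+S$ gives $C\ge0$. The bound $(U^*)'\ge-1$ near zero gives $C\le0$. So $U^*=U_y$. Since $U_y$ is differentiable, the convergence of $Q$ and $D$ follows. ∎

### A.5 Proof of Theorem 3

Write $y=y^*$. I first establish (5) and the signs of its weights.

Let $U$ be any Lipschitz function, and put $Q=-U'$ and $g=U-SQ$. Then $J(U)=\int_0^1(SQ-\lambda g)\,dF$. On $[0,y]$, integration by parts gives

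$$\int_0^y(SQ-\lambda g)\,dF=\int_0^y wQ\,d\theta-\lambda F(y)U(y).$$

On $[y,1]$, use $f=H/S-H'$ and $H(1)=0$ to get $\int_y^1U\,dF=H(y)U(y)+\int_y^1gH/S\,d\theta$. Since $SQ-\lambda g=U-(1+\lambda)g$,

$$\int_y^1(SQ-\lambda g)\,dF=H(y)U(y)-\int_y^1g\kappa\,d\theta.$$

Add the two expressions. The terms in $U(y)$ cancel by (4), which proves (5).

At $y$, Lemma 1(ii) and (4) give $(1+\lambda)Sf(y)>\lambda F(y)=H(y)$. So $w(y)>0$ and $\kappa(y)>0$. As $F/f$ increases and $H/f$ decreases, $w>0$ on $(0,y]$ and $\kappa>0$ on $[y,1)$. Consequently,

$$J(U)\le V^{\rm tr}\ \text{ whenever }Q\le1\text{ and }g\ge0,\qquad\text{and}\qquad J(U_y)=V^{\rm tr}. \tag{A6}$$

**Proof of Part (i).** By (3), the function $U+S(1-\beta)$ satisfies the conditions in (A6). Adding this constant lowers $J$ by $\lambda S(1-\beta)$. Thus welfare is at most $J(U)\le V^{\rm tr}+\lambda S(1-\beta)$.

**Proof of Part (ii).** We have $U\ge y+S-\theta=U_y$ on $[0,y]$. In particular $U(y)\ge S$, so (3) implies $U(\theta)\ge Se^{-(\theta-y)/(\beta S)}$ on $[y,1]$.

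For $u\in[0,1]$, concavity gives $u^\beta\le\beta u+1-\beta\le u+1-\beta$. Taking $u=e^{-(\theta-y)/(\beta S)}$ shows that $U\ge U_y-S(1-\beta)$ everywhere.

By (1) and $D\le D_y$, welfare is

$$\int U\,dF-D-\lambda\max\{D,0\}\ \ge\ \int U_y\,dF-(1+\lambda)D_y-S(1-\beta).$$

The right side equals $J(U_y)-S(1-\beta)=V^{\rm tr}-S(1-\beta)$.

**Proof of Part (iii).** Deficits are bounded above along the sequence, so by (1) the rent functions are bounded. Let $U^*$ be any uniform subsequential limit, with associated $Q^*$ and $g^*$. Then $g^*\ge0$ by (3), and $J(U^*)\ge V^{\rm tr}$.

By (5), $Q^*=1$ on $(0,y)$ and $g^*=0$ on $(y,1)$, almost everywhere. So $U^*(\theta)=U^*(y)e^{-(\theta-y)/S}$ above $y$. The bound $g^*\ge0$ just below $y$ gives $U^*(y)\ge S$. The bound $Q^*\le1$ just above $y$ gives $U^*(y)\le S$. Hence $U^*=U_y$.

**Proof of Part (iv).** We have $J(U_0)=SH(0)$, and $Q_0<1$ on $(0,y)$. So (5) gives $SH(0)<V^{\rm tr}$.

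Since $w(y)>0$ and $y<1$, we have $y<\theta^*$. Also $W$ is strictly increasing on $[0,\theta^*]$. There are two cases.

If $\theta^*\ge\theta_0$, then $V^{\rm tr}=W(y)<W(\theta^*)=V^{\rm sec}$. Moreover, $V^{\rm tr}<W(\theta_0)=SF(\theta_0)$ if and only if $y<\theta_0$.

If $\theta^*<\theta_0$, then $y<\theta_0$. Since $D_y>0$ and $\hat\lambda<\lambda$, (A1) gives $V^{\rm tr}=J_\lambda(U_y)<J_{\hat\lambda}(U_y)\le SF(\theta_0)=V^{\rm sec}$.

Finally, by Lemma 1(ii), $y<\theta_0$ if and only if $\lambda>H(\theta_0)/F(\theta_0)$. ∎

### A.6 Proof of Theorem 4

Write $y=y^*$, and start from the equilibrium built in Appendix A.4. By Theorem 2(ii), $U\to U_y$ uniformly as $\beta\to1$.

*Step 1: $z_1\to y$.* If $t\ge1$ and $z_t<z_{t+1}$, then $\ell_t>\max\{\ell_0,0\}$ on that interval. This gives $p_t>p_0\ge y$. So types above $z_1$ sell only to the market, and $\int_{z_1}^1(U-SQ)\,dF=0$.

The integrand converges boundedly to $(y-\theta)^+$, so $\liminf z_1\ge y$. Types below $z_1$ have $Q=1$, so $\limsup z_1\le y$. Hence $b_0\to m(0,y)<y$, and $p_0=y$ for $\beta$ near one. Condition (6) implies $y-m(0,y)<S$, so also $z_1<b_0+S$ for $\beta$ near one.

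*Step 2: Firms.* Let $\sigma_\beta=1-\beta^n$, which converges to $\sigma$. Define $P$ by $\sigma_\beta P+(1-\sigma_\beta)b_0=y$. This gives the stated limit of $P$. Replace the standing offer by the temporary program, keeping the bids $b_t$ and the beliefs.

Entering the program gives type $\theta$ at most $\max\{y+S-\theta,\ \sigma_\beta(P+S-\theta),\ 0\}$. It gives types below $z_1$ exactly $y+S-\theta=U(\theta)$. Now

$$\sigma_\beta(P+S-\theta)=\sigma_\beta(y+S-\theta)+(1-\sigma_\beta)(y-b_0).$$

The convex function $U_y(\theta)-\sigma(y+S-\theta)$ is minimized over the real line at $\theta=y+S\ln(1/\sigma)$, where it equals $S\sigma\ln(1/\sigma)$. By (6) and uniform convergence, $\sigma_\beta(P+S-\theta)<U(\theta)$ for all $\theta$ once $\beta$ is near one.

No option outside the program has improved, and types above $z_1$ can follow their old plans. So each type optimally makes the same sales and earns the same rent as before. Recipients sell at $b_0$ after the exit, so buyers break even.

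*Step 3: Buyers.* Accepting a private bid of at most one at date $0$ yields at most $(1-\beta)(1+S)+(b_0+S-\theta)^+$. This is below $U(\theta)$ for $\beta$ near one, because $U_y(\theta)-(m(0,y)+S-\theta)^+$ is continuous and positive on $[0,1]$. Bids above one lose money.

A bid that strictly attracts firms which have already sold exceeds their pool's mean and attracts the whole pool, so it loses money. For clean firms at dates $t\ge1$, Step 4 of Appendix A.4 applies with $b_t$ in place of $p_t$, since their continuation value is still $U$.

The profile is therefore a Bertrand equilibrium. Its $U$ and $Q$ are unchanged, so by (1) its deficit and welfare are unchanged. Theorem 3(ii) gives the bound. ∎
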